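\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\uP}{u_{\mathrm P}}
\newcommand{\uC}{u_{\mathrm C}}

\begin{document}
\begin{frontmatter}

\title{Heavy-traffic Asymptotics of Threshold Polling Systems: Chaos and the Failure of the Averaging Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we study $d\ge3$ queues of $M/G/1$ type, with finite service variances and no switch-over times. One server empties them in order and returns to the first queue whenever it holds $N$ customers. We let $\rho\to1$, $N\to\infty$ and $(1-\rho)N\to\theta<\infty$, and assume that no intermediate queue has load exactly $1/2$. For a server that waits at the last queue until it is called back, we obtain the joint limit of the stationary workloads. For a work-conserving server we obtain it when $\theta=0$, and above an explicit workload level when $\theta>0$. If all intermediate loads are below $1/2$, these limits obey the heavy-traffic averaging principle. If an intermediate load $\rho_k$ exceeds $1/2$, the principle fails: the limit is given by the invariant density of a chaotic map, whose return map is the $(-\beta)$-transformation with $\beta=\rho_k/(1-\rho_k)$. For the waiting server, or for $\theta=0$, we also compute the limiting mean workload of that queue. It jumps at $\rho_k=1/2$ and has derivative $-\infty$ at a dense set of admissible loads above $(\sqrt5-1)/2$.
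\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}
Threshold policies arise when delay-sensitive traffic shares a server with other traffic. The server attends to the other classes until the sensitive queue reaches a set level, and then goes back to it. Two-queue models of this kind were analysed by Lee and Sengupta \cite{LeeS}, by Boxma, Koole and Mitrani \cite{BKM} and by Boxma and Down \cite{BD}. Liu, Chu and Wu \cite{LCW} treated a three-queue model in heavy traffic by singular perturbation, as Boon and Winands \cite{BW} had done for $k$-limited service. In \cite{LCW} the threshold is fixed and only one queue becomes large. Models with several critically loaded queues are left there for further research.

When several queues are large, the usual guide is the averaging principle. It says that, given the total workload, the individual workloads run rapidly around a deterministic closed cycle. Coffman, Puhalskii and Reiman \cite{CPR} proved it for two exhaustively served queues, with a threshold queue as an intermediate step. Van der Mei \cite{vdM} obtained the corresponding steady-state limits for branching-type disciplines. For state-dependent policies the principle has been used as a working assumption in optimal control \cite{RW,MRW}.

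We show that a single threshold can destroy the principle, already with three queues, and we find the law that replaces it. The model is exhaustive polling of $Q_1,\dots,Q_d$ with a large threshold at $Q_1$. The outcome depends on whether one of $Q_2,\dots,Q_{d-1}$ has load above $1/2$. If all these loads are below $1/2$, the limit is the familiar cycle. If $\rho_k>1/2$, the limiting workloads of $Q_1$ and $Q_k$ have an explicit joint density in the plane, even given the total workload. Theorem \ref{thm1} gives the whole limit when the server waits at $Q_d$ for the threshold to be reached. For a work-conserving server it gives the whole limit if $(1-\rho)N\to0$, and the part above an explicit workload level otherwise. The load $1/2$ itself is excluded.

Chaos in deterministic switched flow models is known from Chase, Serrano and Ramadge \cite{CSR} and Peters and Parlitz \cite{PP}. MacPhee et al.\ \cite{MMPV} studied periodicity in overloaded polling systems. To our knowledge, a chaotic invariant measure has not previously been proved to be the steady-state heavy-traffic limit of a polling system. A fluid limit cannot settle this, because the cycle predicted by the averaging principle remains a fluid solution at every load. One has to find which invariant measure the noise selects. For expanding maps the answer can depend on the noise, as Blank and Keller \cite{BK} showed. Here the noise is state dependent, is driven by other queues, need not have a density, and has only two moments. We handle it by a counting argument related to the entropy approach to zero-noise limits \cite{Kifer,CY}. The interval map that appears is a skew tent map \cite{ITN}, and its return map is the $(-\beta)$-transformation of Ito and Sadahiro \cite{IS,LS}.

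Section \ref{sec2} specifies the model, and Section \ref{sec3} derives a recursion from cycle to cycle. The limit theorem is proved in Section \ref{sec4}. Section \ref{sec5} treats the mean workload, and Section \ref{sec6} evaluates it in an example. Section \ref{sec7} lists the cases that remain open.

\section{Model Description}\label{sec2}
There are $d\ge3$ queues with infinite buffers. Type $i$ customers join $Q_i$ in a Poisson stream of rate $\lambda_i>0$. Their service times are distributed as $B_i>0$, with $b_i=\E B_i$ and $\E B_i^2<\infty$. All these variables are independent. Service within a queue is FCFS, interrupted services are resumed, and switches take no time. The server obeys the following rules.
\begin{enumerate}
\item For $i<d$, it serves $Q_i$ until $Q_i$ is empty and then moves to $Q_{i+1}$.
\item If the length of $Q_1$ reaches $N$ while the server is elsewhere, it returns to $Q_1$ at once. This event is a \emph{call}.
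\item At $Q_d$ it serves until it is called or $Q_d$ is empty. For the second case we consider two rules.
\begin{itemize}
\item[(P)] The \emph{patient} server stays at $Q_d$, serving new arrivals there, until the next call.
\item[(C)] The \emph{work-conserving} server moves to $Q_1$. If the whole system is empty, it waits at $Q_d$ for the next arrival.
\end{itemize}
\end{enumerate}
For $d=3$ this is a variant of the model in \cite{LCW}, with the threshold at the first queue instead of the second.

Put $\rho_i=\lambda_ib_i$, $\rho=\sum_{i\le d}\rho_i$ and, for $i<d$,
\[
r_i=1-\rho_1-\dots-\rho_i,\qquad \beta_i=\frac{\rho_i}{1-\rho_i},\qquad T=\frac1{\lambda_1r_1}.
\]
We fix $\lambda_1,\dots,\lambda_{d-1}$, with $r_{d-1}>0$, and the service distributions. We then vary $\lambda_d$ and $N$ so that
\begin{equation}\label{regime}
\eps=1-\rho\downarrow0,\qquad N\to\infty,\qquad \eps N\to\theta\in[0,\infty).
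\end{equation}
Throughout we assume that
\begin{equation}\label{nothalf}
\rho_i\ne1/2\qquad\text{for }2\le i\le d-1.
\end{equation}
We call $Q_k$ \emph{dominant} if $2\le k\le d-1$ and $\rho_k>1/2$. At most one queue is dominant.

Let $X_i(t)$ and $V_i(t)$ be the length and the workload of $Q_i$. Write
\[
V=(V_1,\dots,V_{d-1}),\qquad U=V_1+\dots+V_{d-1},\qquad W=U+V_d .
\]
Without a time argument these symbols refer to the steady state, whose existence is checked in Subsection \ref{sub44}. Let $A_i(t)$, $t\in\mathbb R$, be the cumulative type $i$ work, with $A_i(0)=0$, and let $A=\sum_iA_i$. Put $Z_i(t)=A_i(t)-\rho_it$, and let $Z_0$ be the centred counting process of type 1 arrivals.

We write $u^\pm=\max(\pm u,0)$, $|y|$ for the $\ell^1$ norm of a vector, $|J|$ for the length of a set, and $\mu(\varphi)=\int\varphi\,d\mu$. Constants $C$ do not depend on $N$ or $\eps$.

\section{Fluid scaling}\label{sec3}
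In this section the server is patient. Then, for each $i$, the evolution of $Q_1,\dots,Q_i$ does not depend on the later queues. Let $t_0<t_1<\cdots$ be the calls after time $0$, omitting the first one. In the cycle $[t_n,t_{n+1}]$ let $\sigma_i(n)$ be the time at which the server reaches $Q_i$, with $\sigma_i(n)=t_{n+1}$ if it does not. Define
\[
T_n=\frac{t_{n+1}-t_n}N,\qquad \tau_i(n)=\frac{t_{n+1}-\sigma_i(n)}N,\qquad Y(n)=\Big(\frac{V_i(t_n)}N\Big)_{2\le i\le d-1}.
\]
For $2\le i\le d-1$ we have the exact recursion
\begin{equation}\label{exact}
\begin{split}
u_i&=Y_i(n)+\rho_iT_n-\tau_i(n)+N^{-1}\big[Z_i(\sigma_{i+1}(n))-Z_i(t_n)\big],\\
\tau_{i+1}(n)&=u_i^-/(1-\rho_i),\\
Y_i(n+1)&=u_i^++\beta_iu_i^-+N^{-1}\big[Z_i(t_{n+1})-Z_i(\sigma_{i+1}(n))\big].
\end{split}
\end{equation}
Indeed, if the server does not clear $Q_i$ in this cycle, then $Y_i(n+1)=u_i\ge0$. If it does, then $0=V_i(\sigma_{i+1}(n))/N=u_i+(1-\rho_i)\tau_{i+1}(n)$, and $V_i(t_{n+1})$ is the work that arrives after $\sigma_{i+1}(n)$.

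Dropping the noise gives a Lipschitz map $F$ of $\mathbb R_+^{d-2}$. Put $\tau_1=T$, $\tau_2=r_1T$ and, for $i=2,\dots,d-1$ in turn,
\begin{equation}\label{F}
u_i=y_i+\rho_iT-\tau_i,\qquad \tau_{i+1}=\frac{u_i^-}{1-\rho_i},\qquad F_i(y)=u_i^++\beta_iu_i^-.
\end{equation}
Since $y_i\ge0$ and $\tau_i\le T$, we have $\tau_{i+1}\le\tau_i$. With $y_1=b_1$, the fluid workloads during the cycle are
\begin{equation}\label{x}
x_i(y,t)=y_i+\rho_it-\big|[0,t]\cap[T-\tau_i,T-\tau_{i+1}]\big|,\qquad 0\le t\le T,\ \ i<d.
\end{equation}
In particular $F_i(y)=x_i(y,T)$, so
\begin{equation}\label{balance}
\sum_{j=2}^iF_j(y)=\sum_{j=2}^iy_j+\tau_{i+1}-r_iT.
\end{equation}

The map $F$ has the fixed point $y_i^*=\rho_ir_iT$, at which $\tau_{i+1}=r_iT$. This is the cycle of the averaging principle. If $y_i=y_i^*$ for $i<k$, then $F$ acts on $z=y_k/(r_kT)$ as
\begin{equation}\label{f}
f(z)=(z-1)^++\beta(1-z)^+,\qquad\beta=\beta_k .
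\end{equation}
Extra work at $Q_k$ postpones its clearing but not the next call, so $Q_k$ has less time to refill. A perturbation is thus multiplied by $-\beta$, and $\beta>1$ exactly when $\rho_k>1/2$.

\section{Model analysis}\label{sec4}
\subsection{The map of the dominant queue}\label{sub41}
Let $\beta>1$, and consider $f$ on $[0,\infty)$. For $R\ge\beta$ the interval $[0,R]$ is invariant, and an orbit in it visits $[0,1)$ at least once in every $\lfloor R\rfloor+1$ steps. The first lemma uses the classical renormalization of skew tent maps \cite{ITN}.

\begin{lem}\label{lem1}
\begin{enumerate}
\item If the point $1$ is periodic and its orbit has $j$ points in $[0,1)$, then $(1+1/\beta)\beta^{-j}<1$.
\item There is a finite union $K\subset[0,\beta]$ of nondegenerate closed intervals, with $0\in K$ and $f(K)\subset K$, such that some iterate of $f$ maps a neighbourhood of $K$ into $K$, and the forward images of any nondegenerate interval in $K$ cover $K$.
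\item If $\beta^2\ge\beta+1$, then $K=[0,\beta]$. Otherwise $K\subset[0,\beta-1]\cup[1-(\beta-1)^2,\beta]$.
\end{enumerate}
\end{lem}

\begin{proof}
Consider more generally $g(u)=\alpha u^++\beta u^--1$, where $\alpha\ge1$, $\beta>1$ and $1/\alpha+1/\beta\ge1$. The map $f$ is the case $\alpha=1$, $u=z-1$. The interval $I_g=[-1,\beta-1]$ is invariant. If $1/\alpha+1/\beta>1$, then $g^2(-1)=g(\beta-1)$ is interior to $I_g$, so $g^2$ maps a neighbourhood of $I_g$ into $I_g$. We prove part 2, with $0\in K\subset I_g$, whenever this inequality is strict. We prove part 1 in the form $(1/\alpha+1/\beta)/\Pi<1$, where $\Pi$ is the product of the absolute slopes at the nonzero points of the periodic orbit of $0$.

\emph{Case 1: $\alpha\beta^2>\alpha+\beta$.} Part 1 follows from $\Pi\ge\beta$. Let $J_n$ be the successive images of a nondegenerate interval in $I_g$. If $0\in J_n\cap J_{n+1}$, then $J_{n+1}\supset[-1,0]$ and $J_{n+2}=I_g$. Suppose that this never happens. Whenever $0\in J_n$, we then have $J_{n+1}\subset[-1,0)$ and $|J_{n+2}|\ge\alpha\beta^2|J_n|/(\alpha+\beta)$. The other steps multiply the length by $\alpha$ or $\beta$, and the factor cannot be $1$ for ever. So $|J_n|\to\infty$, which is impossible. Thus $K=I_g$ has the covering property.

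\emph{Case 2: $\alpha\beta^2\le\alpha+\beta$.} The interval $J=[-\frac1{1+\beta},\frac\beta{\alpha(1+\beta)}]$ satisfies $g(J)=[-1,-\frac1{1+\beta}]$ and $g^2(J)\subset J$. In the coordinate $-u/(\beta-1)$, the map $g^2|_J$ is the map $\hat g$ with parameters $(\beta^2,\alpha\beta)$. Passing to $\hat g$ halves the period of $0$ and leaves $(1/\alpha+1/\beta)/\Pi$ unchanged. Part 1 follows by induction on the period.

If $\alpha\beta^2=\alpha+\beta$, then $\hat g$ is in Case 1, $I_{\hat g}$ corresponds to $J$, and $I_g=J\cup g(J)$. So $K=I_g$ works again. Otherwise $1/\beta^2+1/(\alpha\beta)>1$, and $I_{\hat g}$ corresponds to $[-(\beta-1)(\alpha\beta-1),\beta-1]$, which lies in the interior of $J$. We take $K=\hat K\cup g(\hat K)$, where $\hat K\subset J$ is the set obtained for $\hat g$. This recursion stops, because the second parameter grows without bound and Case 1 holds once it exceeds $2$. Part 3 is read off from the first step.
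\end{proof}

Put $f'=-\beta$ on $[0,1)$ and $f'=1$ on $[1,\infty)$, and define
\begin{equation}\label{psi}
\zeta_n=f^n(0),\qquad D_n=\prod_{j<n}f'(\zeta_j),\qquad \psi(z)=\sum_{n\ge0}\frac{\one\{z>\zeta_n\}}{D_n}.
\end{equation}
The series converges geometrically. On $[0,1)$ it is, after a reflection, the density of Ito and Sadahiro \cite{IS}.

\begin{pro}\label{pro1}
The map $f$ has exactly one absolutely continuous invariant probability. Its density is $\psi/\int\psi$ and its support is $K$.
\end{pro}

\begin{proof}
In the variable $s=1-z$, the first return map of $f$ to $[0,1)$ is $s\mapsto-\beta s+\lfloor\beta s\rfloor+1$. For every $\beta>1$ this map of $(0,1]$ has a unique absolutely continuous invariant probability \cite[Corollary 2.3]{LS}. Every orbit enters $[0,1)$, so a finite $f$-invariant measure is determined by its restriction to $[0,1)$. This gives uniqueness.

Summing $\zeta_{n+1}/D_{n+1}=(\zeta_n-1)/D_n$ gives $\sum_n1/D_n=0$, so $\psi$ vanishes beyond $\beta$. The transfer operator of $f$ sends $\one_{(c,\infty)}$ to $\one_{(f(c),\infty)}/f'(c)+(1+1/\beta)\one\{c<1\}$ almost everywhere. Moreover $\sum_{n:\zeta_n<1}1/D_n=\sum_j(-\beta)^{-j}=1/(1+1/\beta)$. Hence $\psi$ is invariant, and so are $\psi^+$ and $\psi^-$.

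The limit $\psi(0+)$ is $1/(1-1/D_p)$ if $0$ has period $p$, and $1$ if $0$ is not periodic. It is therefore positive, and uniqueness forces $\psi\ge0$ almost everywhere. The forward invariant set $K$ has positive mass, hence full mass by uniqueness. The support is forward invariant and contains an interval of $K$, so it equals $K$.
\end{proof}

Fix $I=[0,R_1]$ with $R_1\ge\beta$. For a word $w=(w_0,\dots,w_{m-1})\in\{0,1\}^m$, let $[w]$ be the set of $z\in I$ such that $f^j(z)\le1$ when $w_j=1$, and $f^j(z)\ge1$ when $w_j=0$. This is a closed interval, possibly a point or empty. On it $f^m$ is affine with slope $D(w)=(-\beta)^{w_0+\dots+w_{m-1}}$. For $J\subset I$ put
\[
\Lambda_m(J)=\sum_{w\in\{0,1\}^m:\ [w]\cap J\ne\emptyset}\frac1{|D(w)|}.
\]
The next bound is of Lasota--Yorke type \cite{LY}. It includes the words for which $[w]$ is a single point, since a noisy orbit can follow them.

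\begin{lem}\label{lem2}
There are $m_0$ and $C_0$ such that $\limsup_{l\to\infty}\Lambda_{lm_0}(J)\le C_0|J|$ for every finite union $J\subset I$ of closed intervals.
\end{lem}

\begin{proof}
The number $\Lambda_m(\{z\})$ is a product over $j<m$, with factor $1/\beta$, $1$ or $1+1/\beta$ according as $f^j(z)$ is below, above or equal to $1$. If $1$ is not periodic, the last factor occurs at most once. If $1$ is periodic, each full period after the first visit to $1$ contributes a fixed factor below $1$, by Lemma \ref{lem1}. Hence $\sup_z\Lambda_m(\{z\})\to0$. Choose $m_0$ so that this supremum is at most $1/2$.

Each $z$ has a neighbourhood that meets only those $[w]$, $w\in\{0,1\}^{m_0}$, which contain $z$. By compactness there is $\delta>0$ such that $\Lambda_{m_0}\le1/2$ on intervals of length at most $\delta$. So $\Lambda_{m_0}(J)\le(1+|J|/\delta)/2$ for every interval $J$, and
\[
\Lambda_{n+m_0}(J)=\sum_{w\in\{0,1\}^n:\ [w]\cap J\ne\emptyset}\frac{\Lambda_{m_0}\big(f^n([w]\cap J)\big)}{|D(w)|}\le\frac12\Lambda_n(J)+\frac{|J|}{2\delta}.
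\]
Here we used $\sum_w|[w]\cap J|=|J|$. Iterating, and adding over components, gives the lemma with $C_0=1/\delta$.
\end{proof}

\subsection{The orbits of the fluid map}\label{sub42}
In this subsection $k$ is the index of the dominant queue, and $k=d$ if there is none. A \emph{$\delta$-orbit} is a sequence in $\mathbb R_+^{d-2}$ with $|y(n+1)-F(y(n))|\le\delta$. A finite one can be continued by a true orbit.

If $\tau_d>0$, then $F_i(y)=\rho_i\tau_{i+1}$ for all $i$. Together with \eqref{balance} this gives
\begin{equation}\label{bounded}
|F(y)|\le\max\{|y|-r_{d-1}T,\ T\}.
\end{equation}
So for small $\delta$ every $\delta$-orbit is bounded by $\max\{|y(0)|,2T\}$. Also, all invariant probabilities and all bounded two-sided orbits lie in $\{|y|\le T\}$. Let $\Omega$ be the set of bounded two-sided orbits, which is compact in the product topology.

\begin{lem}\label{lem3}
Every orbit in $\Omega$ has $y_i(n)=y_i^*$ for $2\le i<k$ and all $n$. If $k<d$, then $z(n)=y_k(n)/(r_kT)$ defines a homeomorphism of $\Omega$ onto the set of bounded two-sided orbits of $f$.
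\end{lem}

\begin{proof}
Suppose that $\beta_i<1$ and that two orbits $y,\tilde y\in\Omega$ have the same sequence $\tau_i(n)$. We claim that $y_i=\tilde y_i$. By \eqref{F}, the difference $\Delta(n)=|y_i(n)-\tilde y_i(n)|$ satisfies
\[
\Delta(n+1)\le\Delta(n)-(1-\beta_i)\,|u_i(n)^--\tilde u_i(n)^-|.
\]
Taking a limit of shifts towards $-\infty$, we get such a pair for which $\Delta$ is constant and equal to the original $\sup_n\Delta(n)$. For this pair $u_i^-=\tilde u_i^-$ at all times. By \eqref{balance} and boundedness, $\tau_{i+1}(n)>0$ for some $n$. At that time $u_i=\tilde u_i<0$, so $\Delta=0$. This proves the claim.

Comparing an orbit with $y^*$ for $i=2,\dots,k-1$ in turn gives the first assertion, and then $z$ is an orbit of $f$. The claim for $i>k$ shows that $z$ determines $y$. Conversely, given $z$, start $F$ at time $-n$ from $(y_2^*,\dots,y_{k-1}^*,r_kTz(-n),0,\dots,0)$ and take a subsequential limit. The map is thus a continuous bijection on a compact set.
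\end{proof}

Invariant probabilities of $F$ correspond to shift-invariant probabilities on $\Omega$. By Lemma \ref{lem3} and Proposition \ref{pro1} we can therefore define a law $\mu$ as follows.
\begin{itemize}
\item If no queue is dominant, $\mu$ is the point mass at $y^*$. It is the only invariant probability of $F$.
\item If $Q_k$ is dominant, $\mu$ is the only invariant probability of $F$ under which $y_k$ has a density. Under $\mu$, we have $y_i=y_i^*$ for $i<k$, and $z$ has density $\psi/\int\psi$. The later coordinates are determined by the two-sided orbit of $z$.
\end{itemize}
In the second case the stationary law of the sequence $z$ has as its support the two-sided orbits that lie in $K$. Hence
\begin{equation}\label{support}
\supp\mu=\{y(0):\ y\in\Omega,\ z(n)\in K\text{ for all }n\}.
\end{equation}
Define a law $\nu$ on $\mathbb R_+^{d-1}$ and two constants by
\begin{equation}\label{nu}
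\begin{gathered}
\nu(\varphi)=\frac1T\int\!\!\int_0^T\varphi(x(y,t))\,dt\,\mu(dy),\\
\uP=b_1+\max_{y\in\supp\mu}|y|,\qquad \uC=\frac{1-r_{d-1}}{\lambda_1}.
\end{gathered}
\end{equation}

\begin{pro}\label{pro2}
For all $R,\gamma>0$ there are $\delta>0$ and $n_*$ with the following properties.
\begin{enumerate}
\item A $\delta$-orbit with $|y(0)|\le R$ has $|y_i(n)-y_i^*|\le\gamma$ for $2\le i<k$ and $n\ge n_*$.
\item A $\delta$-orbit that starts within $\delta$ of $\supp\mu$ stays within $\gamma$ of $\supp\mu$.
\end{enumerate}
\end{pro}

\begin{proof}
If part 1 failed, shifts of the offending orbits would have a limit in $\Omega$ that contradicts Lemma \ref{lem3}.

Suppose that part 2 fails along a sequence $\delta\to0$. The times of failure tend to infinity, since $F$ is continuous and preserves $\supp\mu$. For the same reason, and by part 1, $y_i(n)=y_i^*+o(1)$ for $i<k$, uniformly in $n\ge0$. This settles the case $k=d$. If $k<d$, then $z$ is an $o(1)$-orbit of $f$ that starts within $o(1)$ of $K$. A fixed iterate of $f$ maps a neighbourhood of $K$ into $K$, so $z$ stays within $o(1)$ of $K$ for all $n$. Shifting to the times of failure and taking a limit contradicts \eqref{support}.
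\end{proof}

\subsection{The invariant law selected by the noise}\label{sub43}
Consider the patient server, started at time $0$ from any state with $U(0)\le RN$. All estimates in this subsection are uniform over these states. Fix $\kappa\ge1$. By Donsker's theorem there are $\delta_N\to0$ such that the event
\[
G=\big\{|Z_i(t)-Z_i(s)|\le\delta_NN\ \text{ for }0\le i<d,\ s,t\in[0,2\kappa N^2],\ |t-s|\le N\big\}
\]
has probability tending to $1$. On $G$ we have $t_0=O(N)$ and $|Y(0)|=O(1)$. Each absence from $Q_1$ lasts for $N$ type 1 interarrival times. So on $G$, up to time $\kappa N^2$, the quantities $\tau_2(n)$, $V_1(t_n)/N$ and $T_n$ are within $O(\delta_N)$ of $r_1T$, $b_1$ and $T$. By \eqref{exact}, on $G$ and up to that time,
\begin{equation}\label{tracking}
\begin{gathered}
Y\text{ is a bounded $O(\delta_N)$-orbit of }F,\\
V(t_n+Nt)/N=x(Y(n),\min(t,T))+O(\delta_N)\quad\text{for }0\le t\le T_n.
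\end{gathered}
\end{equation}

Put $\bar n=\lfloor\sqrt N\rfloor$, $\ell=TN^{3/2}$ and $h=N^{-1/2}$. Suppose for the moment that $Q_k$ is dominant. Let $z_n=Y_k(n)/(r_kT)$. Let $\omega_n=1$ if $Q_k$ is cleared in cycle $n$, and $\omega_n=0$ otherwise. Then \eqref{exact} reads
\begin{equation}\label{zrec}
z_{n+1}=(-\beta)^{\omega_n}(z_n-\alpha_n+h\xi_n)+h\xi_n',
\end{equation}
where $\alpha_n=(\tau_k(n)-\rho_kT_n)/(r_kT)$ and
\[
\xi_n=\frac{Z_k(\sigma_{k+1}(n))-Z_k(t_n)}{r_kT\sqrt N},\qquad \xi_n'=\frac{Z_k(t_{n+1})-Z_k(\sigma_{k+1}(n))}{r_kT\sqrt N}.
\]
The bracket in \eqref{zrec} is nonpositive if $\omega_n=1$ and nonnegative if $\omega_n=0$.

Let $\mathcal E$ be generated by the entire inputs of types $1,\dots,k-1$. All $t_n$ and $\alpha_n$ are $\mathcal E$-measurable. Let $\mathcal F_n$ be generated by $\mathcal E$ and the type $k$ input up to $t_n$. With $s_*=\rho_1T/2$, define
\[
G'=\{T_n\le2T\text{ and }T_n-\tau_2(n)\ge s_*\text{ for all }n\le2\bar n\}\in\mathcal E .
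\]
For large $N$ we have $G\subset G'$. By Doob's inequality,
\begin{equation}\label{doob}
\E\big[|\xi_n|+|\xi_n'|\ \big|\ \mathcal F_n\big]\le C\qquad\text{on }G',\quad n\le2\bar n.
\end{equation}

\begin{lem}\label{lem4}
There is a constant $C_1$, independent of $m$, with the following property. For each $m$ and all large $N$, on $G'$,
\[
\E\Big[\one\{(\omega_n,\dots,\omega_{n+m-1})=w\}\,e^{-|z_{n+m}-c|/h}\ \Big|\ \mathcal F_n\Big]\le\frac{C_1}{|D(w)|}
\]
for all $n\le2\bar n-m$, all $w\in\{0,1\}^m$ and all $\mathcal E$-measurable $c$.
\end{lem}

\begin{proof}
Condition on $\mathcal F_n$. On the event in the indicator, \eqref{zrec} shows that $(z_{n+m}-c)/h$ is a constant plus a linear form $\Xi$ in $\xi_j,\xi_j'$, $n\le j<n+m$. The coefficients of $\Xi$ depend only on $w$, and that of $\xi_n$ is $D(w)$. So it suffices to bound $\sup_x\E e^{-|\Xi+x|}$.

Let $\bar\sigma_j$ be the value of $\sigma_{k+1}(j)$ obtained by running \eqref{exact} for $i=k$ from $Y_k(n)$, with the actual $T_j$ and $\tau_k(j)$ but without the terms in $Z_k$. These times are constants. As in \eqref{F}, they satisfy $\sigma_k(j)\le\bar\sigma_j\le t_{j+1}$, so $\bar\sigma_j\ge t_j+s_*N$. The recursion is Lipschitz, so \eqref{doob} gives $\E|\sigma_{k+1}(j)-\bar\sigma_j|=O(\sqrt N)$. The oscillation of $Z_k$ within distance $N^{3/4}$ of $\bar\sigma_j$ is $O(N^{3/8})$ in probability. Replacing each $\sigma_{k+1}(j)$ by $\bar\sigma_j$ therefore changes $\Xi$ by a term that tends to $0$ in probability. For fixed $m$, these bounds are uniform in $n$ and in the conditioning.

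After the replacement, $\Xi$ is $D(w)\Gamma_N$ plus a function of the increments of $Z_k$ after $t_n+s_*N$, where
\[
\Gamma_N=\frac{Z_k(t_n+s_*N)-Z_k(t_n)}{r_kT\sqrt N}.
\]
The two terms are independent. The variable $\Gamma_N$ converges in law to a centred normal variable $\Gamma$ with variance $v^2=s_*\lambda_k\E B_k^2/(r_kT)^2$. The functions $e^{-|\,\cdot\,+x|}$ are uniformly bounded and uniformly Lipschitz. Hence
\[
\sup_x\E e^{-|\Xi+x|}\le\sup_x\E e^{-|D(w)\Gamma+x|}+o(1)\le\frac2{v\sqrt{2\pi}\,|D(w)|}+o(1),
\]
and we can take $C_1=1/v$.
\end{proof}

The following proposition is the main step. It holds with or without a dominant queue.

\begin{pro}\label{pro3}
For the patient server and bounded continuous $\varphi$, uniformly over initial states with $U(0)\le RN$,
\[
\E\,\frac1{\bar n}\sum_{n<\bar n}\varphi(Y(n))\to\mu(\varphi),\qquad \E\,\frac1\ell\int_0^\ell\varphi(V(t)/N)\,dt\to\nu(\varphi),
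\]
where $\varphi$ is defined on $\mathbb R_+^{d-2}$ and $\mathbb R_+^{d-1}$, respectively.
\end{pro}

\begin{proof}
By \eqref{tracking}, the second limit follows from the first. Take any sequence of initial states. Again by \eqref{tracking}, the averaged laws of $Y(n)$, $n<\bar n$, are tight, and each limit point $\mu'$ is $F$-invariant. If no queue is dominant, then $\mu'=\mu$. Otherwise we must show that $z$ has a density under $\mu'$.

\emph{Step 1: weights.} Choose $R_1\ge\beta$ so that on $G$ we have $z_n\in I=[0,R_1]$ for $n\le2\bar n$. Let $J\subset I$ be a finite union of closed intervals with $0<|J|<1$. By Lemma \ref{lem2}, fix $m$ with $\Lambda_m(I)\le2C_0R_1$ and $\Lambda_m(J)\le2C_0|J|$. For $w\in\{0,1\}^m$ put $p(w)=1/|J|$ if $[w]$ meets $J$, $p(w)=0$ if $[w]$ is empty, and $p(w)=1$ otherwise. Then
\begin{equation}\label{weights}
\sum_w\frac{p(w)}{|D(w)|}\le2C_0(R_1+1).
\end{equation}
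The constants $C_2,C_3,C_4$ below do not depend on $J$ or $m$.

Fix $0\le j<m$. Put $L=\lfloor\bar n/m\rfloor$ and $n_l=\lfloor\log N\rfloor+j+lm$ for $0\le l\le L$. Let $\omega^l$ be the word $(\omega_n)_{n_{l-1}\le n<n_l}$. On $G$, Proposition \ref{pro2} gives $\alpha_n\to1$ uniformly for $n_0\le n\le n_L$, and $h\xi_n,h\xi_n'\to0$ uniformly as well. It follows that, on $G$ and for large $N$,
\begin{equation}\label{admissible}
p(\omega^l)\ge1,\qquad\text{and}\qquad p(\omega^l)=1/|J|\ \text{ if }z_{n_{l-1}}\in J.
\end{equation}
Indeed, from a sequence of exceptions we could extract one with a fixed word $w$ and convergent starting points. By \eqref{zrec} the limit lies in $[w]$, and it lies in $J$ if the starting points do.

\emph{Step 2: a sum over all itineraries.} Let $\mathbf w=(w_n)_{n_0\le n<n_L}$ be any word, with blocks $w^1,\dots,w^L$ of length $m$, and let $c\in I\cap h\mathbb Z$. Define $\mathcal E$-measurable points backwards in time by
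\[
c_{n_L}=c,\qquad c_n=\alpha_n+(-\beta)^{-w_n}c_{n+1}.
\]
Put
\[
\Sigma=\one_{G'}\sum_{\mathbf w,\,c}\ \prod_{l=1}^Lp(w^l)\,\one\{\omega^l=w^l\}\,e^{-|z_{n_l}-c_{n_l}|/h}.
\]
For fixed $\mathbf w$ and $c$, the $l$th factor is $\mathcal F_{n_l}$-measurable. Apply Lemma \ref{lem4} for $l=L,\dots,1$ in turn, and then sum by means of \eqref{weights}. This gives
\begin{equation}\label{ESigma}
\E\Sigma\le(1+R_1\sqrt N)\,C_2^L,\qquad\text{with }C_2\ge1.
\end{equation}

\emph{Step 3: the actual itinerary.} On $G$, take $\mathbf w=\omega$ and $c=h\lfloor z_{n_L}/h\rfloor$, and put $e_n=|z_n-c_n|/h$. Then $e_{n_L}\le1$, and \eqref{zrec} gives
\[
e_n\le|\xi_n|+|\xi_n'|+\beta^{-\omega_n}e_{n+1}.
\]
For large $N$, $\omega_n=0$ implies $z_{n+1}\le z_n-1/2$. So any $q=\lfloor2R_1\rfloor+1$ consecutive letters include a $1$, and
\[
e_n\le1+\sum_{0\le i<n_L-n}\beta^{-\lfloor i/q\rfloor}\big(|\xi_{n+i}|+|\xi_{n+i}'|\big).
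\]
By \eqref{doob}, $\E[\one_Ge_n]\le C_3$. Keeping only this term of $\Sigma$ and using \eqref{admissible}, we get on $G$
\[
\#\{0\le l<L:z_{n_l}\in J\}\,\log\frac1{|J|}\le\log(1+\Sigma)+\sum_{l=1}^Le_{n_l}.
\]
By Jensen's inequality and \eqref{ESigma}, the expectation of the right side over $G$ is at most $C_4L+O(\log N)$.

Now sum over $j$, divide by $\bar n$ and let $N\to\infty$. With the interior taken relative to $I$, we obtain
\[
\mu'(z\in\operatorname{int}J)\le\frac{C_4}{\log(1/|J|)}.
\]
Every compact null set in $I$ lies in the interior of such sets $J$ of arbitrarily small length. Hence $z$ has a density under $\mu'$, and $\mu'=\mu$.
\end{proof}

\subsection{The scaled total workload}\label{sub44}
For $\delta>0$ define
\[
H_\delta(t)=\max_{0\le i<d}\ \sup_{s\le t}\big\{|Z_i(t)-Z_i(s)|-\delta(t-s)\big\}.
\]
This is a stationary process that does not depend on $N$ or $\eps$.

\begin{lem}\label{lem5}
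We have $\E H_\delta(0)<\infty$, and $H_\delta(t)=o(|t|^{1/2})$ almost surely as $|t|\to\infty$. Suppose that the system, under either rule, was empty at some time before $t$. Then for all small $\delta$, with $C$ independent of $\delta$,
\begin{align}
U(t)&\le(\uC+C\delta)N+CH_\delta(t)&&\text{if the server is at }Q_d,\label{atd}\\
U(t)&\le C(N+H_\delta(t))&&\text{in any case.}\label{always}
\end{align}
\end{lem}

\begin{proof}
The upward deviations in $H_\delta$ are stationary workloads of stable $M/G/1$ queues. They have finite mean. Their maximum over a busy period is at most a constant times its length, which has a finite second moment. The downward deviations have exponential tails and increase at bounded speed. The Borel--Cantelli lemma gives the growth estimate in both cases.

Let the server be at $Q_d$, and let $s$ be the last time at which it left $Q_1$ or the system was empty. At most $N$ type 1 customers arrived in $(s,t]$, so $(\lambda_1-\delta)(t-s)\le N+H_\delta(t)$. All the work counted in $U(t)$ arrived in $(s,t]$, so $U(t)\le(1-r_{d-1}+d\delta)(t-s)+dH_\delta(t)$. This proves \eqref{atd}.

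In general, let $s$ be the last time the server was at $Q_d$. It has since worked on the other queues without a pause. Thus $U(t)\le U(s-)+dH_\delta(t)-(r_{d-1}-d\delta)(t-s)$. Now apply \eqref{atd} and the inequality $H_\delta(s-)\le2H_\delta(t)+2\delta(t-s)$. For small $\delta$ the total coefficient of $t-s$ is negative, and \eqref{always} follows.
\end{proof}

Under (C), $W$ is the workload of a stable $M/G/1$ queue, so the system is positive recurrent. Under (P), the server idles only when $W=U$. A system started empty at time $0$ therefore satisfies
\[
W(t)=\sup_{0\le s\le t}\{U(s)+A(t)-A(s)-(t-s)\}.
\]
For fixed $N$ and $\eps$, this is tight in $t$ by Lemma \ref{lem5}. From any state with bounded $W$, the system is empty after a fixed time with probability bounded below: it suffices that $N$ type 1 customers arrive in quick succession and that a long gap follows. So the emptying epochs are regeneration points with finite mean spacing.

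From now on we use the two-sided stationary version under either rule. Put $S(t)=-A(-t)-t$, and let $M(t)$ be the stationary workload of the $M/G/1$ queue with input $A$. Then
\begin{equation}\label{Wsup}
M(0)=\sup_{t\ge0}S(t),\qquad\text{and under (P)}\qquad W(0)=\sup_{t\ge0}\{U(-t)+S(t)\}.
\end{equation}
By the classical heavy-traffic theorem \cite{King}, $\eps M\Rightarrow E_\eta$, where $E_\eta$ is exponential with mean
\[
\frac1\eta=\frac12\sum_{i<d}\lambda_i\E B_i^2+\frac{r_{d-1}\E B_d^2}{2b_d}.
\]

\begin{pro}\label{pro4}
Under (P), $\eps W-\eps M\to\theta\uP$ in probability.
\end{pro}

\begin{proof}
Doob's inequality on dyadic intervals shows that $S(t)\le-\eps t/2$ for all $t\ge\kappa/\eps^2$, with probability at least $1-C/\kappa$. By Lemma \ref{lem5}, $U(-t)\le CN+\sqrt t$ for all these $t$, with probability tending to $1$. So for large $\kappa$ both suprema in \eqref{Wsup} can be restricted to $t\le\kappa/\eps^2$, outside an event of probability $C/\kappa+o(1)$. If $\theta=0$, then $\eps U(-t)\to0$ uniformly on this range, by Lemma \ref{lem5}, and we are done.

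Let $\theta>0$ and $0<\gamma<1$. We claim that each of the following holds with probability tending to $1$.
\begin{enumerate}
\item $U\le(\uP+\gamma)N$ throughout $[-\kappa/\eps^2,0]$.
\item $U>(\uP-\gamma)N$ at some time in any prescribed subinterval of length $\gamma/\eps^2$.
\end{enumerate}
The processes $\eps S(\cdot/\eps^2)$ are tight with continuous limits, so these claims and \eqref{Wsup} imply the proposition.

For the first claim, start at time $-\kappa/\eps^2-2\ell$, when $U/N$ is tight by \eqref{always}. By Proposition \ref{pro3}, with probability tending to $1$, one of the first $\bar n$ values of $Y$ lies within any given distance of $\supp\mu$. Since $\kappa/\eps^2=O(N^2)$, \eqref{tracking} and Proposition \ref{pro2} then keep $Y$ within $\gamma/2$ of $\supp\mu$ until after time $0$. The function $\sum_ix_i(y,t)$ is convex in $t$, so it is at most $b_1+\max\{|y|,|F(y)|\}$. This proves the first claim.

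For the second, take a continuous $0\le\varphi\le1$ with $\mu(\varphi)>0$ that vanishes unless $b_1+|y|>\uP-\gamma/2$. Start from any state with $U\le(\uP+1)N$. For large $N$, Proposition \ref{pro3} shows that $U$ exceeds $(\uP-\gamma)N$ within time $2\ell$ with probability at least $\mu(\varphi)/2$. By the Markov property, the probability that the first claim holds and the second fails is at most $(1-\mu(\varphi)/2)^{\lfloor\gamma/(2\eps^2\ell)\rfloor}$. This tends to $0$, because $\eps^2\ell\to0$.
\end{proof}

\subsection{Main result}\label{sub45}
\begin{thm}\label{thm1}
Consider the model of Section \ref{sec2} under \eqref{regime} and \eqref{nothalf}. Let $\nu$, $\uP$ and $\uC$ be given by \eqref{nu}, and let $V^\infty$ have law $\nu$ and be independent of $E_\eta$.
\begin{enumerate}
\item For the patient server,
\[
(V/N,\ \eps W)\Rightarrow(V^\infty,\ \theta\uP+E_\eta).
\]
\item For the work-conserving server, $\eps W\Rightarrow E_\eta$, and
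\[
\E\big[\varphi(V/N)\chi(\eps W)\big]\to\nu(\varphi)\,\E\chi(E_\eta)
\]
for all bounded continuous $\varphi$ and $\chi$ with $\chi=0$ on $[0,\theta\uC]$. In particular, $(V/N,\eps W)\Rightarrow(V^\infty,E_\eta)$ if $\theta=0$.
\item If no queue is dominant, then $\nu$ is carried by one closed polygon, and $V_i^\infty$ is uniform on $[0,\rho_i(1-\rho_i)T]$. If $Q_k$ is dominant, then $(V_1^\infty,V_k^\infty)$ has a density in the plane.
\end{enumerate}
Under both rules, $(b_iX_i-V_i)/N$ for $i<d$ and $\eps(b_dX_d-V_d)$ tend to $0$ in probability.
\end{thm}

\begin{proof}
The limit of $\eps W$ is given by Proposition \ref{pro4} under (P), and by $W=M$ under (C). Since $\eps^2\ell\to0$, we have $\eps\sup_{0\le t\le\ell}|M(t)-M(0)|\to0$ in probability. By stationarity and Proposition \ref{pro4}, under both rules $\sup_{0\le t\le\ell}\mathbb P(\eps|W(t)-W(0)|>\gamma)\to0$ for each $\gamma>0$. For continuous $\chi$ with compact support, stationarity then gives
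\begin{equation}\label{window}
\E\big[\varphi(V/N)\chi(\eps W)\big]=\E\Big[\chi(\eps W(0))\,\frac1\ell\int_0^\ell\varphi(V(t)/N)\,dt\Big]+o(1).
\end{equation}
The variables $U(0)/N$ are tight. Under (P), condition on the state at time $0$ and apply Proposition \ref{pro3}. The right side becomes $\nu(\varphi)\E\chi(\eps W)+o(1)$, which proves part 1.

For part 2 it suffices to take $\chi$ with compact support in $(\theta\uC,\infty)$. Run a patient server from the same state at time $0$, with the same input. The two systems agree until the server is at an empty $Q_d$. If that happens at a time $t\le\ell$, then $W(t)=U(t)$, and \eqref{atd} gives $\eps W(0)\le\theta(\uC+C\delta)+o(1)$ in probability. For small $\delta$ this is incompatible with $\chi(\eps W(0))\ne0$. So Proposition \ref{pro3} applies to \eqref{window} as before.

If no queue is dominant, then $x_i(y^*,\cdot)$ is a periodic sawtooth that falls to $0$ at rate $1-\rho_i$ during a time $\rho_iT$. This gives the first half of part 3. If $Q_k$ is dominant, then on the support of $\mu$ the pair $(x_1,x_k)$ is a piecewise affine function of $(t,y_k)$. Here $x_1$ depends only on $t$, with nonzero slopes, and $\partial x_k/\partial y_k$ is $1$ or $-\beta$. The Jacobian is nonzero and $(t,y_k)$ has a density, which gives the second half.

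Finally, by FCFS, $V_i$ lies between the total service requirements of the last $(X_i-1)^+$ and the last $X_i$ type $i$ arrivals. The strong law of large numbers and the tightness of the scaled workloads give the last assertion.
\end{proof}

In the ranges that it covers, Theorem \ref{thm1} has three consequences.
\begin{enumerate}
\item[R1.] Without a dominant queue, the averaging principle holds in steady state. The threshold only fixes the length $NT$ of the cycle.
\item[R2.] With a dominant queue, the principle fails. Given the total workload, the limit puts no mass on any closed fluid trajectory. For $\theta>0$ all $d$ workloads are of order $1/\eps$, so the failure occurs on the usual heavy-traffic scale. For the work-conserving server it occurs on an event of limiting probability at least $e^{-\eta\theta\uC}$.
\item[R3.] The scaled workloads of $Q_1,\dots,Q_{d-1}$ are asymptotically independent of $\eps W$. For $\theta=0$ they are thus independent of $\eps X_d$, in line with the product form of \cite{LCW}. For $\theta>0$ the last queue must be recovered from $\eps V_d=\eps W-\theta U/N+o(1)$.
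\end{enumerate}

\section{Exact asymptotics of the mean workload}\label{sec5}
In this section the server is patient, or it is work-conserving and $\theta=0$. Fix $2\le k\le d-1$ and suppose that $\rho_{\max}=1-\sum_{i<d,\,i\ne k}\rho_i>1/2$. We study
\[
v_k=\lim\E V_k/N
\]
as a function of $\rho_k\in(0,\rho_{\max})\setminus\{1/2\}$, varying only $\lambda_k$ among the parameters of $Q_1,\dots,Q_{d-1}$. By \eqref{always}, $V/N$ is uniformly integrable, so $v_k=\E V_k^\infty$.

\subsection{Preliminary}
For $\beta>1$ let $\bar z(\beta)$ be the mean of the density in Proposition \ref{pro1}. If $\Phi$ is continuously differentiable, then \eqref{psi} and $\sum_n1/D_n=0$ give
\begin{equation}\label{parts}
\int\Phi'\psi=-\sum_n\frac{\Phi(\zeta_n)}{D_n},\qquad\text{hence}\qquad \bar z(\beta)=\frac{\sum_n\zeta_n^2/D_n}{2\sum_n\zeta_n/D_n}.
\end{equation}
Let $1-s_j$, $j\ge0$, be the successive values of $\zeta_n$ that lie in $[0,1)$. At the $j$th of them $D_n=(-\beta)^j$. Therefore
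\begin{equation}\label{mass}
\sum_j(-\beta)^{-j}s_j=\int_0^1\psi>0.
\end{equation}

\begin{pro}\label{pro5}
Let $\rho_k>1/2$, $a=r_kT$ and $\bar z=\bar z(\beta_k)$. Under $\mu$,
\[
\E\tau_{k+1}=a,\qquad \operatorname{Var}\tau_{k+1}=\frac{2a^2(\bar z-\rho_k)}{2\rho_k-1}>0.
\]
Moreover,
\[
v_k=\frac{\rho_k(1-\rho_k)T}2+a(\bar z-\rho_k)+\frac{\operatorname{Var}\tau_{k+1}}{2T}.
\]
\end{pro}

\begin{proof}
We have $\tau_k=a+\rho_kT$ and $\tau_{k+1}=a(1+\beta)(1-z)^+$. The identities $\E f(z)=\E z$ and $\E f(z)^2=\E z^2$ read
\[
(1+\beta)\,\E(1-z)^+=1,\qquad(\beta^2-1)\,\E\big[((1-z)^+)^2\big]=2\bar z-1.
\]
Since $(\beta-1)/(\beta+1)=2\rho_k-1$, they give the mean and the variance. The variance is positive because $z$ has a density. Integrating \eqref{x} gives $v_k=a\bar z+\rho_kT/2-(\tau_k^2-\E\tau_{k+1}^2)/(2T)$, which is the stated formula.
\end{proof}

\subsection{Analysis of the singularities}
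Call $\beta>1$ a \emph{landing value} if some $\zeta_n$ equals the fixed point $\beta/(1+\beta)$ of $f$. The golden ratio is one. The next proof uses the twisted cohomological equation, through which Baladi and Smania \cite{BS} studied linear response and its failure for tent-like maps.

\begin{lem}\label{lem6}
If $\beta_0$ is a landing value, there is $c>0$ such that
\[
\bar z(\beta_0+\delta)-\bar z(\beta_0)\sim-c\,\delta\log(1/|\delta|)\qquad\text{as }\delta\to0.
\]
\end{lem}

\begin{proof}
Let $f_0$, $\psi_0$ and $\bar z_0$ refer to $\beta_0$, and let $p=\beta_0/(1+\beta_0)$. By Proposition \ref{pro5}, $c_0=(\bar z_0-p)/\log\beta_0>0$. The orbit of $0$ under $f_0$ is finite and avoids $1$. On $[0,\beta_0+1]$ define the bounded functions
\[
\Phi(z)=\frac{z^2}2-\bar z_0z,\qquad \Psi(z)=\sum_{n\ge0}\frac{\Phi(f_0^n(z))}{\prod_{j<n}f_0'(f_0^j(z))}.
\]
By \eqref{parts}, $\Psi(0)=0$. The equation
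\begin{equation}\label{twisted}
\Psi=\Phi+(\Psi\circ f_0)/f_0'
\end{equation}
therefore holds at $z=1$ with either one-sided derivative. Let $q(z,z')$ be the difference quotient of $\Psi$. Unless $1$ lies strictly between $z$ and $z'$,
\begin{equation}\label{quot}
q(z,z')=\tfrac12(z+z')-\bar z_0+q(f_0(z),f_0(z')).
\end{equation}

Let $z$ belong to the orbit of $0$, and let $z'=z+x$. Iterate \eqref{quot} until the two points are a small fixed distance apart. This takes $\log(1/|x|)/\log\beta_0+O(1)$ steps. In all but a bounded number of them the first point is $p$, and the distances have a bounded sum. Hence
\begin{equation}\label{local}
q(z,z+x)=-c_0\log(1/|x|)+O(1).
\end{equation}

For an arbitrary pair at a small distance $x$, iterate until the points are a fixed distance apart or are separated by $1$. This takes $O(\log(1/x))$ steps. In the second case let $x_1,x_2$ be their distances to $1$, so that $x_1+x_2\ge x$. The remaining quotient is the average, with weights $x_i/(x_1+x_2)$, of two quotients with endpoint $1$. These are $O(\log(1/x_i))$, by \eqref{quot} and by \eqref{local} at $z=0$. Thus, uniformly over pairs at a small distance,
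\begin{equation}\label{loglip}
|q(z,z')|\le C\log(1/|z-z'|).
\end{equation}

Now let $\beta=\beta_0+\delta$. Insert \eqref{twisted} into \eqref{parts} for the map with parameter $\beta$, and shift the index. The terms with $\zeta_n\ge1$ cancel, leaving
\[
(\bar z(\beta)-\bar z_0)\int\psi=\sum_j(-\beta)^{-j}\Big[\frac{\Psi(\beta s_j(\beta))}\beta-\frac{\Psi(\beta_0s_j(\beta))}{\beta_0}\Big].
\]
For fixed $j$, the function $s_j$ is a polynomial near $\beta_0$. So both arguments of $\Psi$ are within $O(|\delta|)$ of $\beta_0s_j(\beta_0)$, which lies on the orbit of $0$. By \eqref{local}, the bracket equals $-c_0\beta_0^{-1}s_j(\beta_0)\,\delta\log(1/|\delta|)+O(|\delta|)$. By \eqref{loglip}, it is $O(|\delta|\log(1/|\delta|))$ uniformly in $j$. Dominated convergence and \eqref{mass} show that the sum is asymptotic to $-c_0\beta_0^{-1}\delta\log(1/|\delta|)\int_0^1\psi_0$. Dominated convergence in \eqref{parts} also gives $\int\psi\to\int\psi_0>0$.
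\end{proof}

\begin{lem}\label{lem7}
The landing values are dense in $[(1+\sqrt5)/2,\infty)$.
\end{lem}

\begin{proof}
Suppose that a bounded open interval $\mathcal B$ in this range contains none. For $n\ge1$, $\zeta_n$ is a continuous function of $\beta$ made of finitely many nonconstant polynomial pieces on $\mathcal B$. So we can choose $\tilde\beta\in\mathcal B$ at which no $\zeta_n$ equals $1$. Derivatives in $\beta$ satisfy
\[
\dot\zeta_{n+1}=f'(\zeta_n)\dot\zeta_n+(1-\zeta_n)^+ .
\]
At $\tilde\beta$ this gives $\dot\zeta_n/D_n\to\sum_j(-\tilde\beta)^{-j-1}s_j$, which is nonzero by \eqref{mass}. Hence $|\dot\zeta_n(\tilde\beta)|\to\infty$.

Choose $\gamma>0$ so that $b=\tilde\beta-2\gamma>(1+\sqrt5)/2$. Choose $n$ and a nondegenerate closed interval $\mathcal B_n\subset\mathcal B$, within $\gamma$ of $\tilde\beta$, on which $\zeta_n$ is a polynomial with $|\dot\zeta_n|>1/\gamma$. We follow the images $J_n=\zeta_n(\mathcal B_n)$.

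If $J_n$ lies on one side of $1$, put $\mathcal B_{n+1}=\mathcal B_n$. The absolute derivative is unchanged on the right of $1$, and is multiplied by at least $b$ on the left. Otherwise cut $\mathcal B_n$ where $\zeta_n=1$, and keep the part with the longer next image. Then $|J_{n+1}|\ge b|J_n|/(1+b)$. Since $0\in J_{n+1}$ and there is no landing value, $\zeta_{n+1}<\beta/(1+\beta)<1$ on $\mathcal B_{n+1}$. So $|J_{n+2}|\ge b^2|J_n|/(1+b)$, and $b^2>1+b$. Runs of steps on the right of $1$ have bounded length. Thus $|J_n|\to\infty$, which contradicts $0\le\zeta_n\le\beta$.
\end{proof}

\subsection{Main result on the mean workload}
\begin{thm}\label{thm2}
Assume \eqref{regime} and $\rho_{\max}>1/2$. Let the server be patient, or work-conserving with $\theta=0$.
\begin{enumerate}
\item If $\rho_k<1/2$, then $v_k=T\rho_k(1-\rho_k)/2$. If $1/2<\rho_k<\rho_{\max}$, then
\[
v_k=T\left[\frac{\rho_k(1-\rho_k)}2+r_k\big(\bar z(\beta_k)-\rho_k\big)\Big(1+\frac{r_k}{2\rho_k-1}\Big)\right],
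\]
with $\bar z$ given by \eqref{parts}. The second term is strictly positive.
\item At $\rho_k=1/2$, the function $v_k$ jumps upwards by $Tr_k^2/2$.
\item The derivative of $v_k$ with respect to $\rho_k$ is $-\infty$ at a dense set of loads with $(\sqrt5-1)/2<\rho_k<\rho_{\max}$. On no interval of such loads is $v_k$ Lipschitz or nondecreasing.
\end{enumerate}
\end{thm}

\begin{proof}
Part 1 follows from Theorem \ref{thm1} and Proposition \ref{pro5}. As $\beta\downarrow1$, the set $K$ shrinks towards $\{0,1\}$ by Lemma \ref{lem1}, so $\tau_{k+1}$ lies within $o(1)$ of $\{0,2a\}$. Its mean is $a$, so its variance is $a^2+o(1)$. Proposition \ref{pro5} then gives $\bar z-\rho_k\to0$ and a jump of $a^2/(2T)$. In part 1 the coefficient of $\bar z$ is smooth and positive, and $d\beta_k/d\rho_k>0$. Part 3 thus follows from Lemmas \ref{lem6} and \ref{lem7}.
\end{proof}

\section{A three-queue example}\label{sec6}
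Take $d=3$, $\rho_1=0.1$ and a patient server. If $\beta=\beta_2\ge2$ is an integer, then $\psi$ is proportional to $\beta-j$ on $(j,j+1)$ for $0\le j<\beta$, and $\bar z=(2\beta+1)/6$. For instance, at $\rho_2=2/3$ the density of $z$ is $2/3$ on $(0,1)$ and $1/3$ on $(1,2)$. In the limit the server then fails to reach $Q_3$ in one cycle out of three, whereas the averaging principle has it reach $Q_3$ in every cycle.

Table \ref{tab1} compares the value $\rho_2(1-\rho_2)/2$ predicted by the principle with the limit $v_2/T$. All entries are computed from Theorem \ref{thm2}.

\begin{table}[htbp]
\centering
\caption{The scaled mean workload of $Q_2$ for $\rho_1=0.1$}\label{tab1}
\small
\begin{tabular}{lcccccc}
\toprule
$\rho_2$ & $\uparrow1/2$ & $\downarrow1/2$ & $(\sqrt5-1)/2$ & $2/3$ & $3/4$ & $4/5$\\
\midrule
Prediction & 0.125 & 0.125 & 0.118 & 0.111 & 0.094 & 0.080\\
True limit & 0.125 & 0.205 & 0.177 & 0.177 & 0.175 & 0.162\\
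Relative error & $0\%$ & $-39\%$ & $-33\%$ & $-37\%$ & $-46\%$ & $-51\%$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec7}
We have obtained steady-state heavy-traffic limits for a threshold polling system in which any number of queues become large. The limits follow the averaging principle when all intermediate loads are below $1/2$. When one of these loads exceeds $1/2$, they follow the invariant density of a chaotic map instead. The principle therefore has to be checked before it is applied to a state-dependent policy.

Two cases of the model are not settled here. The first is an intermediate load of exactly $1/2$, where $f$ has a continuum of neutral periodic orbits. The second is the work-conserving server with $\theta>0$ at scaled workloads below $\theta\uC$, where the emptying of $Q_d$ can change the fluid map. It would also be of interest to allow thresholds at several queues, and to determine the dimension of $\nu$ when the dominant queue comes before $Q_{d-1}$.

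\end{document}
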